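# How Much Can a Network Ignore? The Filtering Capacity of Expanders and Disassortative Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider opinion dynamics in which each node discards its most extreme neighbors, up to a personal threshold, before averaging. We ask how large the thresholds can be in total if consensus must be guaranteed. For a connected undirected network, we call the largest such total, divided by the sum of the degrees, the *filtering capacity*. We show that the capacity tends to $2/3$ when the nontrivial normalized eigenvalues tend to zero and the average degree diverges, and that the optimal threshold distribution is then asymptotically unique. This covers Erdős–Rényi graphs above the connectivity threshold. We then find the limiting capacity of connected stochastic block models with a fixed number $k$ of equal communities, when edges are no more likely within communities than between them. With no edges inside the communities, it is $\frac{2k-1}{3k-2}$ for even $k$ and $\frac{2k^2+5k+1}{k(3k+7)}$ for odd $k$. We also give a sharp upper bound for all connected undirected networks, and show that only nearly bipartite ones have capacity close to $3/4$.

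## 1 Introduction

Whether a population comes to agree depends on who talks to whom and on how willing its members are to listen. In the averaging model of DeGroot (1974), everyone listens to every neighbor, and a connected network reaches consensus. If individuals first remove the most extreme opinions they hear, connectivity is no longer enough.

When all nodes remove the same number of opinions, the relevant property is *robustness* (LeBlanc et al., 2013). It has been studied in random graphs (Zhang et al., 2015; Shahrivar et al., 2015), and Lee and Panagou (2024) determine how few edges allow maximum robustness. Sundaram (2016) gave each node its own threshold and characterized the threshold vectors that guarantee consensus. That paper also gave sufficient conditions for bounded random thresholds in three random graph models.

Personal thresholds create a trade-off, since open-minded nodes can compensate for closed-minded ones. This is familiar in binary cascades, from the ladder of thresholds $0,1,2,\dots$ of Granovetter (1978) to work on average thresholds and threshold-lowering interventions (Khoshkhah et al., 2012; Cordasco et al., 2015; Como et al., 2026). A full cascade requires that no set of unseeded nodes can hold out. Consensus requires only that no *two disjoint* sets can hold out. To our knowledge, the best allocation of thresholds under this requirement has not been studied.

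In this paper we maximize the sum of the thresholds subject to guaranteed consensus. For a connected undirected network with $n$ nodes and $m$ edges, we write $\tau$ for the maximum and $\kappa=\tau/2m$ for the filtering capacity. Our contributions are as follows.

First, we bound $\tau$ in general networks. The inequality $\kappa\le 3/4$ follows directly from a theorem of Stiebitz (1996). We prove the sharp form $\tau\le(3m-n+1)/2$, by extending a case of the partition theorem of Wang and Wu (2022) to node-dependent requirements. We also prove that $\tau\le\frac32m-\frac{\beta^2}{40m}$, where $\beta$ is the number of edges that must be deleted to make the network bipartite. The order of the last term is optimal.

Second, we show that $\kappa\to2/3$ for expanders with vanishing nontrivial eigenvalues and diverging average degree, and we identify the optimal threshold distribution. This applies to Erdős–Rényi graphs above the connectivity threshold, and to expected degree models with superlogarithmic minimum weight.

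Third, and as our main result, we determine the limiting capacity of connected block models with $k$ equal communities, where $k$ is fixed and edges are no more likely within communities than between them. The answer interpolates between $2/3$ and $3/4$ and depends on the parity of $k$.

### Notation and Definitions

All graphs $\mathcal G=\{V,\mathcal E\}$ are finite, simple and undirected. They have $n$ nodes (except in Section 5) and $m$ edges. Node $v$ has degree $d_v$, and $d_S(v)$ is its number of neighbors in $S\subseteq V$. We write $e(S)$ for the number of edges inside $S$, and $e(S,T)=\sum_{v\in T}d_S(v)$. For $a\in\mathbb R^V$, let $a(S)=\sum_{v\in S}a_v$. When a set has been ordered, $d_<(v)$ is the number of neighbors of $v$ that precede it in that set. An event holds *asymptotically almost surely* (a.a.s.) if its probability tends to $1$ as $n\to\infty$.

## 2 Filtering-Based Opinion Dynamics and the Filtering Capacity

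Each node $v$ holds a real opinion and has an integer threshold $t_v\ge0$. At each time-step it discards the $t_v$ largest neighboring opinions above its own, or all of them if there are fewer. It treats the opinions below its own in the same way. It then moves to a convex combination of its own opinion and the retained ones, with weights bounded below by a positive constant. Raising $t_v$ beyond $d_v$ has no effect, so we require $t_v\le d_v$.

Let $\mathcal T=(t_v)_{v\in V}$. A set $S$ is *$(\mathcal T+1)$-reachable* if some $v\in S$ has at least $t_v+1$ neighbors outside $S$. The network is *$(\mathcal T+1)$-robust* if, of any two disjoint nonempty sets, at least one is $(\mathcal T+1)$-reachable.

**Lemma 1** (Sundaram, 2016, Theorem 1). *Consensus is guaranteed for all initial opinions if and only if the network is $(\mathcal T+1)$-robust.*

**Definition 1.** For a connected network $\mathcal G$, let $\tau(\mathcal G)$ be the maximum of $\sum_v t_v$ over all $\mathcal T$ for which $\mathcal G$ is $(\mathcal T+1)$-robust. For $n\ge2$, the **filtering capacity** is $\kappa(\mathcal G)=\tau(\mathcal G)/2m$.

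It is convenient to work with the complementary quantities $a_v=d_v-t_v$.

**Definition 2.** Given real **demands** $a_v\ge0$, a nonempty set $S$ is **closed** if $d_S(v)\ge a_v$ for all $v\in S$. The demands are **robust** if there are no two disjoint closed sets.

For $a_v=d_v-t_v$, the closed sets are the nonempty sets that are not reachable. Hence $2m-\tau(\mathcal G)$ is the minimum of $a(V)$ over robust integer demands with $0\le a_v\le d_v$.

To illustrate, consider the complete graph on six nodes. A common threshold can be at most $2$, for a total of $12$, and the ladder $0,1,\dots,5$ has total $15$. The thresholds $(4,4,4,3,2,1)$ have total $18$ and still guarantee consensus. Their demands are $(1,1,1,2,3,4)$. If $j$ is the largest demand in two disjoint closed sets, those sets contain at least $(j+1)+2$ nodes, but only $j+2$ nodes have demand at most $j$.

We will use two elementary tools. To *peel* a set $S$ is to repeatedly delete a node $v$ that has fewer than $a_v$ neighbors in what remains. This ends at a closed set or at the empty set. Reversing the deletions gives the following standard fact.

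**Lemma 2.** *If $S$ contains no closed set, it can be ordered so that $d_<(v)<a_v$ for all $v\in S$. For integer demands, this implies $e(S)\le a(S)-|S|$.*

The second tool extends thresholds from part of a network to all of it. Outside that part it uses the usual construction of maximal $G$-parking functions (see Postnikov and Shapiro, 2004, for these objects).

**Lemma 3.** *Let $\mathcal G$ be connected, and let $H$ be a closed set for robust integer demands $a$ on the subgraph induced by $H$. Then*
$$\tau(\mathcal G)\ge m+e(H)-a(H)-|V\setminus H|.$$

*Proof.* Order $V$ with $H$ first, so that every node outside $H$ has an earlier neighbor. Set $t_v=d_H(v)-a_v$ on $H$ and $t_v=d_<(v)-1$ elsewhere. These thresholds have the stated sum.

A nonempty set that avoids $H$ is reachable through its first node. So a nonempty unreachable set $S$ meets $H$. Each $v\in S\cap H$ has at least $d_H(v)-t_v=a_v$ neighbors in $S\cap H$, which is therefore closed. Thus any two nonempty unreachable sets intersect. ∎

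## 3 Graph-Theoretic Bounds on the Filtering Capacity

We begin with a classical partition theorem, in its symmetric form.

**Lemma 4** (Stiebitz, 1996). *If $a_v$ are nonnegative integers and $d_v\ge2a_v+1$ for every node, then $V$ can be partitioned into two closed sets.*

Apply this to every induced subgraph. For robust integer demands, we obtain an ordering of $V$ with
$$d_<(v)\le2a_v\quad\text{for all }v. \tag{1}$$
The last node has $t_v\le d_v/2$. So if all nodes use the same fraction of their degree as a threshold, that fraction is at most $1/2$. Summing (1) gives $\kappa\le3/4$.

The next lemma improves this sum by one for each node. For constant demands it follows from Theorem 1′ of Wang and Wu (2022), which builds on Csóka et al. (2017).

**Lemma 5.** *If the demands are positive integers and $m>\sum_v(2a_v-1)$, then there are two disjoint closed sets.*

*Proof.* Let $F(S)=e(S)-\sum_{v\in S}(2a_v-1)$. Closed sets of a subgraph are closed in the whole graph, so we may pass to a minimal subgraph satisfying the hypothesis. Then $n\ge2$, $F(V)=1$, and $F(S)\le0$ for $S\ne V$.

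Put $\omega_v=d_v-2a_v+2$. Since $F(V\setminus\{v\})=2-\omega_v$, we have $2\le\omega_v\le n-1$. Number the nodes so that $\omega_1\ge\dots\ge\omega_n$. For $H=\{1,\dots,h\}$ we have $F(H)<h$, and therefore
$$h\omega_h\le\omega(H)=F(H)+e(H)+e(H,V\setminus H)+h<h\Big(\frac{h+1}2+n-h+1\Big).$$
By integrality,
$$\omega_h\le\frac{h+1}2+n-h\quad\text{for odd }h. \tag{2}$$

*Step 1: grouping the nodes.* We split the list into consecutive groups. The first node of a group $J$ is its leader and the others are followers. Its weight $w(J)$ is the $\omega$-value of the leader minus the sum of those of the followers. We claim that some split, into $N$ groups, satisfies
$$|w(J)|\le N\ \text{ for all }J,\qquad\sum_J|w(J)|\le2N. \tag{3}$$

Start with the $N_0=\lceil n/2\rceil$ groups $\{1,2\},\{3,4\},\dots$. Their weights are nonnegative and sum to at most $\omega_1\le2N_0$. If (3) fails, exactly one group $J$ has weight above $N_0$, and its leader $h$ is odd. As long as $w(J)$ exceeds the current number $N$ of groups, let $J$ absorb the next group as followers.

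A next group exists. Otherwise $N=(h+1)/2$, and (2) gives $w(J)\le\omega_h-2(n-h)\le N$. If $J$ has already absorbed $i$ groups, all were pairs and $N=N_0-i$, so
$$\omega_{h+1}\le\omega_h-4i-w(J)\le2N_0-4i-N\le N.$$
The absorption therefore lowers $w(J)\ge N+1$ by an amount between $2$ and $2N$. The new weight is at least $-(N-1)$, and $|w(J)|$ drops by at least $2$ while $N$ drops by $1$. This preserves the second inequality in (3). Before the absorption, every other group has weight at most $2N-w(J)\le N-1$. Hence (3) holds when the process stops.

*Step 2: choosing a partition.* Give each leader an independent uniform sign, and give its followers the opposite sign. Let $\sigma_v$ be the sign of $v$. Only the $n-N$ leader–follower pairs are negatively correlated, so
$$\mathbb E\sum_{uv\in\mathcal E}\sigma_u\sigma_v\ge N-n.$$
The quantity $\mathbb E|\sum_v\omega_v\sigma_v|$ is a convex function of $(|w(J)|)_J$. By (3), this vector lies in a polytope whose vertices have at most two nonzero coordinates, each equal to $N$. At those vertices the function is at most $N$. Some outcome therefore satisfies
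$$n+\sum_{uv\in\mathcal E}\sigma_u\sigma_v-\Big|\sum_v\omega_v\sigma_v\Big|\ge0.$$
For $S_\pm=\{v:\sigma_v=\pm1\}$, expanding the indicators $(1\pm\sigma_v)/2$ gives
$$4\big(e(S_\pm)-a(S_\pm)+|S_\pm|\big)=F(V)+n+\sum_{uv\in\mathcal E}\sigma_u\sigma_v\pm\sum_v\omega_v\sigma_v\ge1.$$
By Lemma 2, both $S_+$ and $S_-$ contain closed sets. ∎

**Theorem 1.** *Every connected network with $n\ge2$ satisfies*
$$m-n+1\le\tau(\mathcal G)\le\frac{3m-n+1}2,$$
*with equality on the right exactly for stars. For odd $r<n$, the complete bipartite graph $K_{r,n-r}$ has $\tau\ge(3m-n-r)/2$.*

*Proof.* The lower bound is Lemma 3 with $H$ a single node of demand $0$.

Let $a$ be optimal demands. If all are positive, Lemma 5 gives $2a(V)\ge m+n$. If $a_z=0$, then $\{z\}$ is closed, so $V\setminus\{z\}$ contains no closed set. Lemma 2 then gives
$$a(V)\ge m+(n-1-d_z)\ge m\ge\frac{m+n-1}2.$$
Equality requires $d_z=m=n-1$, so the network is a star. A star attains the bound with threshold $n-1$ at the center and $0$ elsewhere.

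In $K_{r,n-r}$, give demand $1$ to the side of size $r$ and demand $(r+1)/2$ to the other side. Every closed set contains a strict majority of the first side, so the demands are robust. Their sum is $(m+n+r)/2$. ∎

The examples above are bipartite, and we next show that this is nearly forced. Let $\beta$ be the least number of edges whose deletion makes $\mathcal G$ bipartite.

**Theorem 2.** *Every connected network with $n\ge2$ satisfies*
$$\tau(\mathcal G)\le\frac32m-\frac{\beta^2}{40m}.$$
*There is a sequence of connected networks with $0<\beta=o(m)$ and $\tau\ge\frac32m-\frac{8\beta^2}m$.*

*Proof.* Fix optimal demands $a$. For $x\in[0,1]^V$ let $f(x)=\sum_{uv\in\mathcal E}x_ux_v-\sum_va_vx_v$. We first show, by rounding in the manner of Csóka et al. (2017), that
$$\min\{f(x),f(\mathbf 1-x)\}\le n/8. \tag{4}$$

Let $\phi(x)=f(x)-\frac12\sum_vx_v(1-x_v)$. This function is convex along every line on which only two coordinates vary, and $\phi(x)-\phi(\mathbf 1-x)$ is affine. While two coordinates are fractional, we can move them until one is integral, keeping this difference fixed and not decreasing $\phi$. We end with at most one fractional coordinate.

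Let $A$ and $B$ be the sets of coordinates that end at $1$ and at $0$. The fractional coordinate contributes at most $|A|$ to $f$, so $f(x)-n/8\le e(A)-a(A)+|A|$. The same holds for $\mathbf 1-x$ and $B$. One of $A,B$ contains no closed set, and Lemma 2 gives (4).

Now put $\theta=\frac32m-\tau=a(V)-\frac m2$. We must show that $\beta^2\le40\,\theta m$. By Theorem 1 we may assume that $\mathcal G$ is not a star, so $\theta\ge n/2$. Since $\beta\le m/2$, we may also assume that $\theta\le m/4$.

In the ordering (1), let $P$ be the shortest prefix with $e(P)\ge2\sqrt{\theta m}$, and let $R=V\setminus P$. Then $e(P)\le2\sqrt{\theta m}+2\theta$. Summing (1) over $P$ and over $R$ gives
$$\tfrac12e(P)\le a(P)\le\tfrac12e(P)+\theta.$$
Let $\delta=2\theta/e(P)\le\sqrt{\theta/m}\le\frac12$, and take $x=(\frac12+\delta)\mathbf 1_P$. Then $f(x)\ge(\frac12+\delta)(\delta e(P)-\theta)\ge\theta/2>n/8$. By (4),
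$$
\begin{aligned}
\frac\theta4\ge f(\mathbf 1-x)&=(\tfrac12-\delta)^2e(P)+(\tfrac12-\delta)e(P,R)+e(R)-a(V)+(\tfrac12+\delta)a(P)\\
&\ge\tfrac12e(R)-\delta m-\theta .
\end{aligned}
$$
Hence $\beta\le e(P)+e(R)\le4\sqrt{\theta m}+\frac92\theta\le\frac{25}4\sqrt{\theta m}$, which suffices.

For the second claim, take the complete tripartite graph with parts $L_0,L_1,L_2$ of sizes $s,r,s$, where $\sqrt s\le r=o(s)$ and $s+r$ is odd. Give demand $1$ to $L_0$ and demand $(s+r+1)/2$ to all other nodes. A closed set that meets $L_2$ contains a strict majority of $L_0\cup L_1$. A closed set that avoids $L_2$ must meet $L_1$, and again contains such a majority. So the demands are robust, and
$$a(V)-\frac m2=\frac{r^2+r+3s}2\le\frac52r^2.$$
There are $s^2r$ triangles and each edge lies in at most $s$ of them, so $\beta\ge sr$. Deleting the edges between $L_0$ and $L_1$ shows that $\beta=sr$. Since $s^2\le m\le3s^2$, the claim follows. ∎

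## 4 Filtering Capacity of Erdős–Rényi Random Graphs

We obtain the capacity of Erdős–Rényi graphs from a deterministic statement about expanders.

**Definition 3.** For a connected network, let $\pi_v=d_v/2m$, and call $\pi(S)$ the **mass** of $S$. Let $\lambda$ be the largest absolute value of an eigenvalue of the simple random walk matrix, other than the eigenvalue $1$.

**Theorem 3.** *Every connected network with $n\ge2$ satisfies*
$$\frac23-4\lambda^{2/3}-\frac n{2m}\le\kappa(\mathcal G)\le\frac23+4\lambda^{2/3}.$$
*Consider a sequence of such networks with $\lambda\to0$, and thresholds that guarantee consensus with $\sum_vt_v/2m\to2/3$. For $v$ drawn from $\pi$, the law of $t_v/d_v$ converges weakly to the law with density $1$ on $[\frac13,1]$ and an atom of mass $\frac13$ at $\frac23$.*

*Proof.* Let $\epsilon=\lambda^{2/3}$. The walk matrix $M$ is self-adjoint on $L^2(\pi)$. From $0=\langle\mathbf 1_v,M\mathbf 1_v\rangle_\pi\ge\pi_v^2-\lambda\pi_v$ we get $0<\pi_v\le\lambda\le\epsilon$. Also $\|M\mathbf 1_S-\pi(S)\mathbf 1\|_\pi^2\le\lambda^2\pi(S)$, so Chebyshev's inequality gives
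$$\pi\Big\{v:\Big|\frac{d_S(v)}{d_v}-\pi(S)\Big|>\epsilon\Big\}\le\epsilon\,\pi(S). \tag{5}$$

For $s,y\in[0,1]$, define $g_s(y)=\max\{\min\{y,s\},\,y-s\}$. Its integral over $[0,1]$ equals $\frac13+\frac32(s-\frac13)^2$ for $s\le\frac12$, and is at least $\frac38$ for $s\ge\frac12$.

*Upper bound.* Let $a_v=d_v-t_v$ be robust, and put $r_v=a_v/d_v$. We claim that a nonempty set $S$ containing no closed set satisfies
$$\max_{v\in S}r_v>\pi(S)-3\epsilon. \tag{6}$$
Suppose not, so that in particular $\pi(S)\ge3\epsilon$. In the ordering of Lemma 2, take the shortest suffix $T$ with $\pi(T)>\epsilon$. Then $\pi(T)\le2\epsilon$, and every $v\in T$ has $d_{S\setminus T}(v)/d_v<r_v\le\pi(S\setminus T)-\epsilon$. This contradicts (5).

Lay the nodes along $(0,1]$ as consecutive intervals of lengths $\pi_v$, in nondecreasing order of $r_v$. Let $b(y)=r_v$ on the interval of $v$, so that $\int b=a(V)/2m$. Let $A$ be the shortest prefix containing a closed set, and let $s=\pi(A)$.

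If $y\le s$, the nodes strictly before the one covering $y$ have mass at least $y-\epsilon$ and contain no closed set. By (6), $b(y)\ge y-4\epsilon$. This is also true if there are no such nodes.

If $y>s$, then $b(y)\ge b(s)\ge s-4\epsilon$. Moreover, the nodes after $A$, up to and including the one covering $y$, contain no closed set, by robustness. So $b(y)\ge y-s-3\epsilon$.

Thus $b\ge g_s-4\epsilon$, and $\int b\ge\frac13-4\epsilon$. If $\epsilon\to0$ and $\int b\to\frac13$, the same inequality forces $s\to\frac13$ and $b\to g_{1/3}$ in $L^1$. The stated law is that of $1-g_{1/3}(U)$ for $U$ uniform on $[0,1]$.

*Lower bound.* If $\epsilon>1/9$, the bound follows from Theorem 1. Otherwise, lay out the nodes in any order, and let $y_v$ be the right endpoint of the interval of $v$. With $g=g_{1/3}$, set
$$a_v=\lceil(g(y_v)+3\epsilon)d_v\rceil\le d_v.$$
Since $g$ is $1$-Lipschitz, $a(V)/2m\le\frac13+4\epsilon+\frac n{2m}$.

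The set $L(\theta)=\{v:g(y_v)\le\theta\}$ has mass at most $\max\{\theta,0\}$ if $\theta<\frac13$, and at most $\theta+\frac13$ otherwise. By (5), a closed set of mass $\sigma$ has mass at least $(1-\epsilon)\sigma$ inside $L(\sigma-2\epsilon)$. This forces $\sigma\ge\frac13+2\epsilon$. Two disjoint closed sets with masses $\sigma_1\le\sigma_2$ would then give
$$\sigma_1+\sigma_2-\epsilon\le\pi\big(L(\sigma_2-2\epsilon)\big)\le\sigma_2-2\epsilon+\tfrac13,$$
contradicting $\sigma_1>\frac13$. Hence the demands are robust. ∎

To apply this, we use the following consequence of Theorem 1.1 of Hoffman et al. (2021), together with the classical connectivity threshold.

**Lemma 6.** *If $np-\ln n\to\infty$, then a.a.s. the Erdős–Rényi graph $\mathcal G_{n,p}$ is connected and has $\lambda=O((np)^{-1/2})$.*

**Corollary 1.** *If $np-\ln n\to\infty$, then a.a.s. $\kappa(\mathcal G_{n,p})=\frac23+O((np)^{-1/3})$.*

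*Proof.* A.a.s. $n/m=O(1/np)$. Apply Theorem 3 and Lemma 6. ∎

The optimal population has three classes of equal mass. The most closed-minded class has thresholds between $2/3$ and all of its degree, arranged as a ladder so that it cannot hold out alone. The middle class sits at $2/3$, which forces every closed set to have mass at least $1/3$. The most open-minded class is a second ladder, which prevents a second closed set from forming among the remaining nodes.

## 5 Filtering Capacity of Random Graphs with Community Structure

We now turn to networks that are not expanders in the above sense.

**Definition 4.** Fix an integer $k\ge2$ and $\gamma\in[0,1]$. The **disassortative block model** has communities $V_1,\dots,V_k$ of $n$ nodes each. Edges appear independently, with probability $p=p(n)$ between communities and $(1-\gamma)p$ within them.

**Theorem 4.** *Suppose that $np\to\infty$ and that the disassortative block model $\mathcal G$ is a.a.s. connected. Let $q=\lfloor k^2/4\rfloor$. Then, in probability,*
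$$\kappa(\mathcal G)\ \longrightarrow\ \frac12+\frac{q\,(k+2\gamma)}{2k\,\big(3q+\gamma(k-\gamma)\big)}.$$
*For even $k$, the limit equals $\dfrac{2k-\gamma}{3k-2\gamma}$.*

The hypotheses hold whenever $(k-1)np-\ln n\to\infty$, since the edges between communities then connect the network a.a.s. (Shahrivar et al., 2015, Theorem 1).

We first solve the problem with degrees replaced by their means, and then transfer the solution to the random graph. Throughout, implicit constants may depend on $k$, and
$$D=3q+\gamma(k-\gamma),\qquad\alpha=\frac{k(k-\gamma)}2,\qquad\psi=\frac{q(k-\gamma)(k+2\gamma)}{2D}.$$
The claimed limit is $1-\frac{\alpha-\psi}{2\alpha}$. The parity of $k$ enters through the following inequality.

**Lemma 7.** *There is $w\in(0,1)$ with the following property. Let $x_i,y_i,z_i\ge0$ satisfy $x_i+y_i+z_i=1$ for $1\le i\le k$, and let $X,Y,Z$ be their sums over $i$. If $Y=(1-w)k$, then*
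$$\Psi:=\frac12\Big(Y^2-\gamma\sum_iy_i^2\Big)+XZ-\gamma\sum_ix_iz_i\le\psi.$$

*Proof.* Put $\Gamma=\frac{kq(k+2\gamma)}{4q+2\gamma k}$ and $w=\frac{\alpha}{\alpha+\Gamma}$. Since $kD-q(k+2\gamma)=(k-\gamma)(2q+\gamma k)$, we have $\frac1\psi=\frac1\alpha+\frac1\Gamma$. Hence $\psi=\alpha(1-w)^2+\Gamma w^2$. Also $\Gamma=\frac{k^2}4-\rho$, where $\rho=0$ for even $k$ and
$$\rho=\frac{\gamma}{4\gamma+2(k-1/k)}\quad\text{for odd }k.$$

Let $\delta_i=x_i+z_i-w$, so that $\sum_i\delta_i=0$. Then
$$\Psi=\alpha(1-w)^2+\frac{k^2w^2}4-R,$$
where
$$R=\frac{(X-Z)^2}4+\gamma Q,\qquad Q=\sum_i\Big(\frac{\delta_i^2}2+x_iz_i\Big).$$
We need $R\ge\rho w^2$. This is clear if $k$ is even, if $\gamma=0$, or if $|X-Z|\ge w$. In the remaining case $X+Z=kw\ge3w$, and so $X<2Z$ and $Z<2X$.

Keep $X$ and $Z$ fixed, and minimize
$$Q=\sum_i\Big(\frac{x_i^2+z_i^2}2+2x_iz_i\Big)-\frac{kw^2}2$$
over all nonnegative $x,z$, dropping the constraints $x_i+z_i\le1$. Choose a minimizer with the fewest nonzero entries. We claim that $x_iz_i=0$ for every $i$.

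Suppose that $x_1,z_1>0$. If $x_i>0$ and $z_j>0$ for some $i,j\ne1$, move an amount $t$ from $x_i$ to $x_1$, and the same amount from $z_1$ to $z_j$. The coefficient of $t^2$ in $Q$ is $0$ if $i\neq j$ and $-2$ if $i=j$. So an endpoint of the feasible interval of $t$ is a minimizer with fewer nonzero entries, a contradiction. By symmetry we may therefore assume $z_1=Z$. Moving mass from $x_1$ to $x_2$ now changes $Q$ at rate $x_2-x_1-2Z<0$, again a contradiction.

It follows that $x_i-z_i=\sigma_i(w+\delta_i)$ for some signs $\sigma_i$. Their sum $\Delta$ is odd, and
$$\Delta w=(X-Z)-\sum_i\Big(\sigma_i-\frac\Delta k\Big)\delta_i,\qquad\sum_i\Big(\sigma_i-\frac\Delta k\Big)^2=k-\frac{\Delta^2}k\le k-\frac1k.$$
The Cauchy–Schwarz inequality gives $w^2\le\big(4+\frac2\gamma(k-\frac1k)\big)R=R/\rho$. ∎

For $v\in V_i$, define the mean-field quantities
$$\bar d_S(v)=|S|-\gamma|S\cap V_i|,\qquad\bar e(S,T)=\sum_{v\in T}\bar d_S(v),\qquad\bar e(S)=\tfrac12\bar e(S,S).$$
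Thus $\bar e(V)=\alpha n^2$. Define *mean-closed* sets and *mean-robust* demands as in Definition 2, with $\bar d$ in place of $d$. In an ordered set $S$, let $\bar d_\le(v)=\bar d_P(v)$, where $P$ is the prefix ending at $v$. Then $\sum_{v\in S}\bar d_\le(v)=\bar e(S)+O(n)$.

**Lemma 8.** *Every mean-robust demand vector $b$ has $b(V)\ge(\alpha-\psi)n^2-O(n)$. There is one with $b(V)=(\alpha-\psi)n^2+O(n)$ and $b_v\le\bar d_V(v)-\frac n2+O(1)$ for all $v$.*

*Proof.* *Lower bound.* Within each community, rank the nodes $1,\dots,n$ by nondecreasing demand. Put $h(v)=b_v+\gamma\operatorname{rank}(v)$. List all nodes as $v_1,v_2,\dots$ by nondecreasing $h$, breaking ties by rank. Each prefix $P_j=\{v_1,\dots,v_j\}$ meets each community in an initial segment of its ranking.

If $h(v_j)\le j$, then $P_j$ is mean-closed. Indeed, the highest-ranked node of $P_j\cap V_i$ has demand at most $j-\gamma|P_j\cap V_i|$. If $h(v_j)>j$, then $b_{v_j}>\bar d_\le(v_j)$. When the latter holds for all $j$, we have $b(V)\ge\alpha n^2-O(n)$ and are done.

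Otherwise let $s$ be the first index with $h(v_s)\le s$, and let $A=P_s$. Then $A$ is mean-closed and $b(A)\ge\bar e(A)-O(n)$. Every node outside $A$ has $h\ge s-1$. Comparing $v\in V_i\setminus A$ with the node of rank $|A\cap V_i|+1$ in $V_i$ gives
$$b_v\ge s-1-\gamma(|A\cap V_i|+1)\ge\bar d_A(v)-2. \tag{7}$$

The set $V\setminus A$ contains no mean-closed set, so by peeling it can be ordered with $b_v>\bar d_\le(v)$. Split this ordering into a prefix $B$ and a suffix $C$. Using (7) on $B$ and the ordering on $C$,
$$
\begin{aligned}
b(V)&\ge\bar e(A)+\bar e(A,B)+\bar e(B,C)+\bar e(C)-O(n)\\
&=\alpha n^2-\bar e(B)-\bar e(A,C)-O(n).
\end{aligned} \tag{8}
$$
Let $x_i,y_i,z_i$ be the fractions of $V_i$ in $A,B,C$. Then $\bar e(B)+\bar e(A,C)=\Psi n^2$.

Choose $|B|=\min\{\lfloor(1-w)kn\rfloor,|V\setminus A|\}$. If $C$ is empty, we can raise $Y$ to $(1-w)k$ at the expense of the $x_i$ without decreasing $\Psi$. Otherwise we can reach this value of $Y$ by a change of $O(1/n)$. In both cases Lemma 7 gives $\Psi\le\psi+O(1/n)$.

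*Construction.* Take any set $A$, and order $A$ and $V\setminus A$ separately. Set
$$b_v=\bar d_\le(v)+1\quad(v\in A),\qquad b_v=\max\{\bar d_A(v),\bar d_\le(v)\}+1\quad(v\notin A).$$
We show that these demands are always mean-robust. No subset of $A$ is mean-closed, because of its last node.

Next, every mean-closed set $S$ has $\bar d_S\ge\bar d_A$ at every node. To see this, call a community *full* if it contains more nodes of $S$ than of $A$. If none is full, then $\bar d_S\le\bar d_A$ everywhere, which forces $S\subseteq A$ and is impossible. A full community contains a node of $S\setminus A$, so $\bar d_S>\bar d_A$ on that community. This implies $|S|>|A|$, which gives the inequality on the other communities as well.

Suppose that $S$ and $T$ are disjoint and mean-closed. Let $v$ be the last node of $(S\cup T)\setminus A$, say $v\in T$. Then
$$\bar d_A(v)+\bar d_\le(v)\ge\bar d_S(v)+\bar d_T(v)\ge\bar d_A(v)+\bar d_\le(v)+1,$$
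a contradiction.

It remains to choose $A$ and the order. Call the first $j=\lfloor k/2\rfloor$ communities *left* and the other $l=\lceil k/2\rceil$ *right*, so that $jl=q$. The numbers
$$u=\frac{l(2j-l+\gamma)}D,\qquad u'=\frac{j(2l-j+\gamma)}D$$
are nonnegative and satisfy
$$(j-\gamma)u+2lu'=l,\qquad2ju+(l-\gamma)u'=j. \tag{9}$$
In particular $u,u'\le\frac12$.

Let $B$ contain $\lfloor un\rfloor$ nodes of each left community and $\lfloor u'n\rfloor$ nodes of each right community. Let $A$ consist of the other left nodes, and $C$ of the other right nodes. Order $V\setminus A$ with the left nodes of $B$ first, then its right nodes, then $C$.

On left nodes of $B$ we have $\bar d_\le\le\bar d_A$, since $u\le\frac12$. On right nodes, the second equation of (9) gives $\bar d_B=\bar d_A+O(1)$. Hence $b=\bar d_A+O(1)$ on $B$, and $b=\bar d_\le+O(1)$ on $C$. So (8) is an equality up to $O(n)$. By (9), the value of $\Psi$ is, up to $O(1/n)$,
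$$\frac{j(j-\gamma)u^2+l(l-\gamma)u'^2}2+q\,uu'+q(1-u)(1-u')=q\Big(1-\frac{u+u'}2\Big)=\psi.$$

Finally, a left node has $b_v\le\bar d_A(v)+1\le\bar d_V(v)-n+1$. A right node has $b_v\le\bar d_{V\setminus A}(v)+O(1)=\bar d_V(v)-|A|+O(1)$, and $|A|\ge n/2$. ∎

*Proof of Theorem 4.* Fix $\epsilon\in(0,\frac18)$ and let $\eta=(np)^{-1/3}$. A.a.s. the following hold.

- **(P1)** $|e(S,T)-p\,\bar e(S,T)|\le\eta n^2p$ for all $S,T\subseteq V$.
- **(P2)** $e(S)<\epsilon np|S|$ whenever $1\le|S|\le\epsilon n/3$.

For (P1), $e(S,T)$ is a sum of independent variables in $[0,2]$, with mean $p\,\bar e(S,T)+O(np)$ and variance $O(n^2p)$. Bernstein's inequality gives failure probability $\exp(-\Omega(n(np)^{1/3}))$ for each of the $4^{kn}$ pairs. For (P2), the binomial tail bound and a union bound give failure probability at most
$$\sum_{1\le s\le\epsilon n/3}\Big(\frac{\mathrm ekn}s\Big)^s\Big(\frac{\mathrm es}{2\epsilon n}\Big)^{\epsilon nps}\le\sum_{s\ge1}\Big(\frac{\mathrm e^2k}{\epsilon}\,2^{-\epsilon np}\Big)^s=o(1).$$

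Assume (P1), (P2) and connectivity, and let $n$ be large. Then $m=(\alpha+o(1))n^2p$. The following also holds for all demands $a\ge0$.

- **(P3)** If $S$ is nonempty and $a_v\le p(\bar d_S(v)-\epsilon n)$ on $S$, then peeling $S$ deletes at most $2\eta n/\epsilon$ nodes and leaves a closed set.

Indeed, if more are deleted, let $T$ be the first $\lfloor2\eta n/\epsilon\rfloor+1\le\epsilon n/2$ of them. Each $v\in T$ has $d_{S\setminus T}(v)<a_v\le p(\bar d_{S\setminus T}(v)-\epsilon n/2)$. Summing over $T$ contradicts (P1). The remainder is nonempty because $|S|\ge\bar d_S(v)\ge\epsilon n$.

*Upper bound on $\tau$.* Let $a$ be robust in $\mathcal G$, and put $b_v=a_v/p+\epsilon n$. By (P3), every mean-closed set for $b$ contains a closed set for $a$. So $b$ is mean-robust, and Lemma 8 gives
$$2m-\tau\ge(\alpha-\psi-k\epsilon-o(1))n^2p.$$

*Lower bound on $\tau$.* Take the demands $b$ constructed in Lemma 8, and put $a_v=\lceil p(b_v+2\epsilon n)\rceil$. Let $S$ be closed for $a$. By (P2), $|S|>\epsilon n/3$. By (P1), the set $T=\{v\in S:\bar d_S(v)<b_v+\epsilon n\}$ has at most $\eta n/\epsilon<\epsilon n/3$ nodes. So $S\setminus T$ is mean-closed for $b$. It follows that $a$ is robust.

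Some nodes may have $a_v>d_v$, so these demands do not yet define thresholds. However, the bound on $b_v$ in Lemma 8 lets us apply (P3) with $S=V$. This gives a closed set $H$ that omits $o(n)$ nodes, and $e(H)=m-o(n^2p)$ by (P1). Lemma 3 yields
$$2m-\tau\le(\alpha-\psi+2k\epsilon+o(1))n^2p.$$
Dividing by $2m$ and letting $\epsilon\to0$ completes the proof. ∎

The case $\gamma=1$ answers a question about the random interdependent networks in Sundaram (2016), whose communities have arbitrary internal topologies. Adding edges preserves $(\mathcal T+1)$-robustness. So thresholds guarantee consensus for *every* choice of internal edges exactly when they do so with none. With each threshold capped at the node's inter-community degree, the largest such total is asymptotically the following fraction of the total inter-community degree.

| $k$ | $2$ | $3$ | $4$ | $5$ | even $k$ | odd $k$ |
|---|---|---|---|---|---|---|
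| limit | $\frac34$ | $\frac{17}{24}$ | $\frac7{10}$ | $\frac{38}{55}$ | $\frac{2k-1}{3k-2}$ | $\frac{2k^2+5k+1}{k(3k+7)}$ |

At the opposite extreme, when communities are only weakly linked, just one of them can contribute to the surplus $\tau-m$.

**Theorem 5.** *Let a connected network be partitioned into sets $V_i$ that induce connected subnetworks $\mathcal G_i$ with $m_i$ edges. Let $m_I$ be the number of edges between subnetworks. Then*
$$\Big|\tau(\mathcal G)-m-\max_i\big(\tau(\mathcal G_i)-m_i\big)\Big|\le m_I+|V|.$$

*Proof.* For the lower bound on $\tau(\mathcal G)$, apply Lemma 3 with $H=V_i$ and optimal demands for $\mathcal G_i$.

For the upper bound, take optimal demands $a$ for $\mathcal G$, so that $\tau(\mathcal G)-m=m_I+\sum_i(m_i-a(V_i))$. By Lemma 2, the $i$th term is nonpositive unless $V_i$ contains a closed set, and at most one $V_i$ does. Peel that one down to a closed set $H$. Each deleted node $v$ removes fewer than $a_v$ edges, so Lemma 3 applied in $\mathcal G_i$ gives
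$$m_i-a(V_i)\le e(H)-a(H)\le\tau(\mathcal G_i)-m_i+|V_i|.$$
If no $V_i$ contains a closed set, use $\tau(\mathcal G_i)-m_i\ge-|V_i|$ instead. ∎

For example, take a fixed number $k$ of independent copies of $\mathcal G_{n,p}$ with $np-\ln n\to\infty$, and connect them by $o(n^2p)$ edges. Corollary 1 and Theorem 5 give $\kappa\to\frac12+\frac1{6k}$. Since $k$ is arbitrary, the leading term of the lower bound in Theorem 1 cannot be improved, even for networks of large average degree.

## 6 Filtering Capacity of Random Graphs with Heterogeneous Degree Distributions

Community structure changes the capacity. We now show that, in the expected degree model (Chung and Lu, 2006), unequal degrees do not.

**Theorem 6.** *Let $w_1,\dots,w_n$ be weights with sum $W$, such that $\max_iw_i^2\le W$ and $\min_iw_i/\ln n\to\infty$. Join distinct nodes $i,j$ independently with probability $w_iw_j/W$. Then the network is a.a.s. connected, and $\kappa\to2/3$ in probability.*

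*Proof.* We use Theorem 3.1 of Oliveira (2009). For independent edges with minimum expected degree $\delta$, where $\delta/\ln n\to\infty$, it implies that a.a.s. the normalized adjacency matrix is within $O(\sqrt{\ln n/\delta})$ in operator norm of the normalized matrix of edge probabilities.

Here the expected degrees are $w_i(1-w_i/W)$, and $w_i/W\le W^{-1/2}\to0$. The normalized matrix of probabilities is a positive semidefinite matrix of rank one, minus a diagonal matrix with entries $w_i/(W-w_i)=o(1)$. So a.a.s. all eigenvalues of the normalized adjacency matrix except the largest are $o(1)$.

By Chernoff's bound, a.a.s. there are no isolated nodes and $n/m=o(1)$. The network is therefore connected with $\lambda=o(1)$, and Theorem 3 applies. ∎

## 7 Summary and Future Work

We asked how much filtering a connected undirected network can support while still guaranteeing consensus. For large average degree, the answer lies between roughly $1/2$ and $3/4$ of the total degree, and the upper end requires a nearly bipartite network. The capacity tends to $2/3$ for expanders with $\lambda\to0$ and diverging average degree, where the optimal threshold distribution is asymptotically unique. For connected disassortative block models with a fixed number of equal communities, we found the limit in closed form.

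Our results do not cover block models in which edges inside communities are more likely by a fixed factor. Both halves of Lemma 8 use $\gamma\ge0$, so the range between Theorems 4 and 5 appears to need a different argument. Other open questions include the capacity of random regular graphs of fixed degree, and the complexity of computing $\tau(\mathcal G)$.
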